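# Constant Trace Relaxations in Noncommutative Optimization Can Be Triply Exponentially Ill-Conditioned

Claude

*Autonomous unpublished manuscript*

**Abstract.** The order-$k$ relaxation of a ball-constrained noncommutative optimization problem can be given constant trace $k+1$. We show that this does not make it tractable for the conditional gradient-based augmented Lagrangian method (CGAL, with bounded multipliers). We construct one fixed problem, with a quadratic objective, a ball constraint and quadratic equalities, on which CGAL still has relative error above 8% after $2^{2^{2^{\Omega(k)}}}$ iterations. This holds for every constant trace formulation, even after exact facial reduction, as long as its data and the solver parameters are at most exponential in a polynomial of the matrix size. For a second problem, without facial reduction, we bound the convergence exponent of CGAL for every change of basis, with no size restriction. That bound is optimal up to a constant factor in the number of variables.

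**Keywords:** noncommutative polynomial optimization, constant trace property, first order methods, facial reduction, lower bounds

## 1 Introduction

*Noncommutative (nc) polynomial optimization problems* (NCPOP) ask for the smallest eigenvalue or trace of a polynomial in constrained operators. They arise in control and quantum information, and are usually approached through a hierarchy of *semidefinite programs* (SDP) [4, 15]. With $n$ variables, the relaxation of order $k$ has matrix size $N\approx n^k$, which soon puts it beyond interior-point solvers.

Building on the commutative work [10], Mai, Bhardwaj and Magron [9] proved that a ball constraint gives these relaxations the *constant trace property* (CTP). After a change of basis, every feasible matrix has trace $k+1$. This makes the first order method CGAL [18, 19] applicable. They tested it on random quadratically constrained quadratic problems (QCQP) with a ball constraint and quadratic equalities, and observed gaps below 1%. They also reported accuracy issues, and proposed to look for changes of basis under which first order solvers behave well. Recently Henrion, Ibrahim and Magron [6] showed that the constant $k+1$ is optimal for the commutative ball in the monomial basis, and noted that their statement depends on the basis.

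Individual SDPs can be very badly conditioned. The classical examples are Sturm's chain of square roots [17] and Khachiyan's chain of squares (see [14]). Such chains give commutative problems with doubly exponential certificates [13, 16], misleading almost feasible points [2], and Shor relaxations of high singularity degree [7]. These constructions spend a new variable on each link, so their chains have length $O(n)$. Conditions that exclude large solutions are given in [5], and numerical failures along hierarchies are documented in [8, 12]. Undecidability results such as [11] concern the limit of the nc hierarchy, and not the cost of one relaxation.

In this article we determine how badly the approach of [9] can behave within its own class of test problems. For each integer $q\ge2$, we use $O(q)$ variables and quadratic equalities to run a counter in base $q$ inside the nc Hankel matrix. The constraints do not depend on $k$, but at order $k$ they produce chains of length
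$$T_k:=q+q^2+\dots+q^k .$$
For fixed $k$ this is a constant fraction of $N$, and for fixed $q$ it is exponential in $k$. We obtain two main results.

First, we compute every relaxation of a family $\mathcal P_\varepsilon$ in closed form (Theorem 3.6). On $\mathcal P_0$, for every change of basis allowed in [9], the error of CGAL after $t$ iterations is $\Omega(t^{-2^{-T_k}})$. On any feasible problem of the class it is $O(t^{-2^{-N-1}})$ (Theorem 3.8).

Secondly, we show that restoring strict feasibility is not a remedy. For a fixed problem $\mathcal P^\star$, take any constant trace formulation, facially reduced or not, and let $\kappa$ bound $N$, the norms of its data and the solver parameters. Then the relative error of CGAL exceeds 8% whenever
$$\kappa^{28}\le t\le \kappa^{-28}\,2^{2^{T_k}}$$
(Theorem 4.5). This follows from a solver-independent bound: either the change of basis or every accurate dual solution is triply exponentially large.

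Throughout, CGAL is run with a finite bound on its multipliers, as in [19, §3.4]. Our problems are worst cases, and do not conflict with the experiments of [9].

## 2 Definitions & preliminaries

### 2.1 Noncommutative polynomials and Hankel matrices

We work with real polynomials in self-adjoint letters $X_1,\dots,X_n$, where $n\ge3$. The involution $*$ reverses words and transposes matrices. We write $|w|$ for the length of a word and $\{A,B\}=AB+BA$. Norms of matrices are operator norms.

A sequence $\mathbf y=(y_w)_{|w|\le 2k}$ with $y_w=y_{w^*}$ defines a linear functional by $L_{\mathbf y}(w)=y_w$. Put $g=1-\sum_i X_i^2$ and
$$\mathbf D_k(\mathbf y)=\operatorname{diag}\Big(\big(L_{\mathbf y}(u^*v)\big)_{|u|,|v|\le k},\ \big(L_{\mathbf y}(u^*gv)\big)_{|u|,|v|\le k-1}\Big).$$
Its size $N$ satisfies $n^k\le N\le 2n^k$. If $\mathbf D_k(\mathbf y)$ is positive semidefinite (psd), the form $L_{\mathbf y}(p^*p')$ obeys the Cauchy–Schwarz inequality on polynomials of degree at most $k$.

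### 2.2 Eigenvalue minimization

A *ball QCQP* consists of a symmetric quadratic polynomial $f$ and a finite set $\mathfrak h$ of symmetric quadratic polynomials. Its value $\lambda_{\min}$ is the infimum of the spectrum of $f$ over operator tuples with $g\succeq0$ and $h=0$ for all $h\in\mathfrak h$. For $k\ge2$, its relaxation in [9] is given by
$$\mathcal L_k=\{\mathbf y:\ y_1=1,\ L_{\mathbf y}(u^*hv)=0\ \text{ for } h\in\mathfrak h,\ |u|,|v|\le k-1\},$$
$$\mathcal F_k=\{\mathbf y\in\mathcal L_k:\mathbf D_k(\mathbf y)\succeq0\},\qquad \tau_k=\min_{\mathbf y\in\mathcal F_k}L_{\mathbf y}(f)\le\lambda_{\min}.$$
We always assume $\mathcal F_k\ne\emptyset$. CTP comes from the telescoping identity [9, 6]
$$k+1=\sum_{|w|\le k}w^*w+\sum_{|u|<k}(k-|u|)\,u^*gu .$$
It gives a diagonal matrix $\mathbf P_k$ with $\mathbf I\preceq\mathbf P_k\preceq\sqrt k\,\mathbf I$ such that $\operatorname{Tr}(\mathbf P_k\mathbf D_k(\mathbf y)\mathbf P_k)=k+1$ on $\mathcal L_k$.

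### 2.3 Constant trace formulations

To make the lower bounds widely applicable, we allow more reformulations than [9] does.

**Definition 2.1.** A *constant trace formulation* of order $k$ consists of a matrix $\mathbf P\in\mathbb R^{N\times N'}$, with $N'\le N$, and an SDP
$$\min\{\langle\mathbf C,\mathbf Z\rangle:\ \mathcal A\mathbf Z=\mathbf b,\ \operatorname{Tr}\mathbf Z=a,\ \mathbf Z\succeq0\},\qquad a>0,$$
over symmetric matrices of size $N'$, possibly with a prescribed block diagonal pattern. We require that $\mathbf Z(\mathbf y):=\mathbf P^*\mathbf D_k(\mathbf y)\mathbf P$ maps $\mathcal F_k$ onto the feasible set and preserves the objective. The identities
$$\mathcal A\mathbf Z(\mathbf y)=\mathbf b,\qquad \operatorname{Tr}\mathbf Z(\mathbf y)=a,\qquad\langle\mathbf C,\mathbf Z(\mathbf y)\rangle=L_{\mathbf y}(f)\tag{2.1}$$
then hold on the affine hull $\operatorname{aff}\mathcal F_k$. The formulation is *unreduced* if they hold on all of $\mathcal L_k$.

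Every change of basis in the sense of [9, Definition 3.1] gives an unreduced formulation. This includes those found by the linear programs of [9].

For a multiplier $\mathbf z$, let $\lambda(\mathbf z)$ be the smallest eigenvalue of $\mathbf C+\mathcal A^*\mathbf z$, and put
$$\phi(\mathbf z)=a\lambda(\mathbf z)-\langle\mathbf z,\mathbf b\rangle,\qquad\mathbf G(\mathbf z)=\mathbf C+\mathcal A^*\mathbf z-\lambda(\mathbf z)\mathbf I\succeq0 .$$
Then $\phi\le\tau_k$, and $\phi$ is the dual function that spectral methods maximize.

**Lemma 2.2.** If $\mathbf y$ satisfies (2.1) and $\mathbf D_k(\mathbf y)\succeq-\delta\mathbf I$ with $\delta\ge0$, then for all $\mathbf z$,
$$\phi(\mathbf z)\le L_{\mathbf y}(f)+\delta\|\mathbf P\|^2\operatorname{Tr}\mathbf G(\mathbf z).$$

*Proof.* By (2.1), $L_{\mathbf y}(f)-\phi(\mathbf z)=\langle\mathbf G(\mathbf z),\mathbf Z(\mathbf y)\rangle$. Moreover $\mathbf Z(\mathbf y)\succeq-\delta\|\mathbf P\|^2\mathbf I$. ∎

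### 2.4 CGAL

We recall the method from [19, §3.4]. Here $\|\mathcal A\|$ is the operator norm for the Frobenius and Euclidean norms, and $\mathbf r_t=\mathcal A\mathbf Z_t-\mathbf b$.

> **Algorithm 1 (CGAL).** Fix $\beta_0>0$ and $z_{\max}<\infty$. Start from $\mathbf Z_1=0$ and $\mathbf z_1=0$. For $t=1,2,\dots$:
>
> 1. Put $\eta_t=2/(t+1)$, $\beta_t=\beta_0\sqrt{t+1}$ and $\mathbf u_t=\mathbf z_t+\beta_t\mathbf r_t$.
> 2. Find a unit vector $\mathbf v_t$ with $\mathbf v_t^*(\mathbf C+\mathcal A^*\mathbf u_t)\mathbf v_t\le\lambda(\mathbf u_t)+\|\mathbf C+\mathcal A^*\mathbf u_t\|/\sqrt{t+1}$.
> 3. Put $\mathbf Z_{t+1}=(1-\eta_t)\mathbf Z_t+\eta_ta\,\mathbf v_t\mathbf v_t^*$.
> 4. Put $\mathbf z_{t+1}=\mathbf z_t+\alpha_t\mathbf r_{t+1}$, where $\alpha_t\in[0,\beta_0]$ satisfies $\alpha_t\|\mathbf r_{t+1}\|^2\le\beta_t\eta_t^2a^2\|\mathcal A\|^2$ and $\|\mathbf z_{t+1}\|\le z_{\max}$.

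Our results hold for all admissible choices of $\mathbf v_t$ and $\alpha_t$. We write
$$\kappa=\max\{N,\ a,\ \|\mathbf P\|,\ \|\mathbf C\|,\ \|\mathcal A\|,\ \beta_0,\ 1/\beta_0,\ z_{\max}\}.$$
The next lemma adapts the convergence analysis of [18, 19]. It compares the iterates with values of $\phi$, so it needs no dual optimum.

**Lemma 2.3.** For all $t\ge1$,
$$\langle\mathbf C,\mathbf Z_{t+1}\rangle+\tfrac14\beta_t\|\mathbf r_{t+1}\|^2\le\max_{\|\mathbf u\|\le\kappa^5\sqrt t}\phi(\mathbf u)+\frac{\kappa^{11}}{\sqrt t}.$$

*Proof.* Feasibility of the SDP gives $\|\mathbf r_t\|\le2a\|\mathcal A\|$, so $\|\mathbf u_t\|\le\kappa^5\sqrt t$. Put
$$\ell_t=\langle\mathbf C,\mathbf Z_t\rangle+\langle\mathbf z_t,\mathbf r_t\rangle,\qquad\Lambda_t=\ell_t+\tfrac12\beta_{t-1}\|\mathbf r_t\|^2 .$$
Expand $\Lambda_{t+1}$ using Steps 2–4 and $\|a\mathbf v_t\mathbf v_t^*-\mathbf Z_t\|_F^2\le2a^2$. This gives
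$$\Lambda_{t+1}\le(1-\eta_t)\ell_t+(\tfrac12-\eta_t)\beta_t\|\mathbf r_t\|^2+\eta_t\big(\phi(\mathbf u_t)+\delta_t\big)+2\beta_t\eta_t^2a^2\|\mathcal A\|^2,$$
where
$$\delta_t=\frac{a\|\mathbf C+\mathcal A^*\mathbf u_t\|}{\sqrt{t+1}}\le\frac{2\kappa^3}{\sqrt{t+1}}+\kappa^3\|\mathbf r_t\|\le\tfrac14\beta_t\|\mathbf r_t\|^2+\frac{2\kappa^3+\kappa^7}{\sqrt{t+1}}.$$
Since $\beta_{t-1}\ge(1-\eta_t/2)\beta_t$, we have $(1-\frac32\eta_t)\beta_t\le(1-\eta_t)\beta_{t-1}$. Therefore
$$\Lambda_{t+1}\le(1-\eta_t)\Lambda_t+\eta_t\big(\phi(\mathbf u_t)+\kappa^9/\sqrt{t+1}\big).$$
Multiplying by $t(t+1)$ and summing yields $\Lambda_{t+1}\le\max_{s\le t}\phi(\mathbf u_s)+2\kappa^9/\sqrt t$. To finish, use $\langle\mathbf z_{t+1},\mathbf r_{t+1}\rangle\ge-\frac14\beta_t\|\mathbf r_{t+1}\|^2-\kappa^3/\sqrt t$. ∎

## 3 Limits of CTP for NC optimization

Fix $q\ge2$ and put $T_0=0$, so that $T_{r+1}=qT_r+q$. We define a ball QCQP, compute all its relaxations, and then deduce the rate of CGAL.

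### 3.1 A problem that counts

For each *color* $c\in\mathbb Z/4$, take the *primary letters*
$$S_i^c,\ E_i^c,\ B_i^c\quad(0\le i\le q),\qquad R^c,\ F^c .$$
These superscripts are colors, not powers. We call $S_i^c$ and $E_i^c$ *digit letters*, and put
$$\Sigma_c=\{S_i^c,E_i^c:0\le i\le q\}\cup\{B_0^{c-1}\}.$$
Let $\varepsilon\in[0,1]$. For all $c$, $Y\in\{S,E\}$, $0\le i\le q$ and $0\le j<q$, impose the following relations.

- **(R1)** $|\Sigma_c|\,F^c=\sum_{A\in\Sigma_c}A^2$, and $AF^{c+2}A=0$ for $A\in\Sigma_c$.
- **(R2)** $\{S_q^{c+1},Y_j^c\}=\{S_0^{c+1},Y_{j+1}^c\}$ and $\{S_0^{c+1},E_0^c\}=\{E_0^{c+1},E_0^c\}$.
- **(R3)** $(Y_i^c)^2\preceq1$.
- **(R4)** $(B_{j+1}^c)^2=B_j^c$ and $Y_{j+1}^cB_0^cY_{j+1}^c\preceq Y_j^cB_q^cY_j^c$.
- **(R5)** $2R^{c-1}=S_q^c(R^c+B_q^c)S_q^c$ and $R^c\preceq1$.
- **(R6)** $E_0^cB_0^cE_0^c\preceq\varepsilon$.

The objective is $-E_q^1(R^1+B_q^1)E_q^1$.

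Words in the digit letters will represent integers, and (R2) is the carry rule. This way of counting with short words is familiar from the Baumslag–Solitar groups [1]. The colors and (R1) remove the unwanted half of each anticommutator. Starting from $\varepsilon$, (R4) takes $q$ square roots per increment, and (R5) passes the result back to the objective.

**Definition 3.1.** The ball QCQP $\mathcal P_\varepsilon$ is obtained in three steps.

1. Every cubic term above has the form $ADA$ with letters $A,D$. For each such word, add two letters $U,U'$ with constraints $U=A^2$ and $U'=\{A,D\}$. Replace $ADA$ by $\frac12(\{A,U'\}-\{U,D\})$.
2. Replace each inequality $p\succeq0$ by $p=V^2$, with a new *slack letter* $V$.
3. Identify the $n$ resulting letters with $nX_1,\dots,nX_n$, and add the constraint $g\succeq0$.

There are $12q+20$ primary letters, $24q+26$ cubic words and $16q+16$ inequalities. Hence $n=76q+88$, and there are $O(q)$ equalities.

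### 3.2 Bounding the relaxations from below

Fix $k\ge2$ and $\mathbf y\in\mathcal F_k$. Write $L=L_{\mathbf y}$ and $\langle p\rangle_w=L(w^*pw)$. The four lemmas below do not depend on (R6). They remain valid if we add letters and relations of the same kind and enlarge the sets $\Sigma_c$ in (R1), as we will in §4.

**Lemma 3.2.** Let $p=0$ (resp. $p\succeq0$) be one of the relations. Then $\langle p\rangle_v=0$ (resp. $\langle p\rangle_v\ge0$) for every word $v$ with $|v|\le k-2$. If $p$ has no cubic term, this also holds for $|v|=k-1$. Moreover $L(f)=-\langle R^1+B_q^1\rangle_{E_q^1}$.

*Proof.* Let $\hat p$ be the result of Step 1. For $|v|\le k-1$, $\langle\hat p\rangle_v$ equals $0$ (resp. $\langle V^2\rangle_v\ge0$). The Jordan identity $2ADA=\{A,\{A,D\}\}-\{A^2,D\}$ shows that $\hat p-p$ is a combination of terms $\{A',h\}$, with $A'$ a letter and $h\in\mathfrak h$. For $|v|\le k-2$ we have $\langle\{A',h\}\rangle_v=2L((A'v)^*hv)=0$. The same argument with $v=1$ applies to $f$. ∎

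In particular, repeated use of (R3) gives
$$\langle1\rangle_w\le1\quad\text{for every word $w$ in the digit letters with }|w|\le k-1.\tag{3.1}$$

**Lemma 3.3.** Let $r\le k-1$, let $A_l\in\Sigma_l$ for $1\le l\le r+1$, and put $w=A_r\cdots A_1$. Suppose that $l<r$ and that $\{A_{l+1},A_l\}=\{A'_{l+1},A'_l\}$ is a relation in (R2). Let $w'$ be obtained from $w$ by replacing $A_{l+1}A_l$ with $A'_{l+1}A'_l$. Then $\langle A_{r+1}\rangle_w=\langle A_{r+1}\rangle_{w'}$.

*Proof.* Let $\mathcal N$ be the space of polynomials $p$ of degree at most $k$ such that $L(u^*p)=0$ for all $|u|\le k-1$. It has three properties.

(a) If $p\in\mathcal N$ and $|u|+\deg p\le k$, then $up\in\mathcal N$. Indeed, if $\deg p\le k-1$ then $L(p^*p)=0$. By Cauchy–Schwarz, $L(v^*p)=0$ for all $|v|\le k$, so $Ap\in\mathcal N$ for every letter $A$. Now iterate.

(b) If $h\in\mathfrak h$ and $|v|\le k-2$, then $hv\in\mathcal N$, by the definition of $\mathcal L_k$.

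(c) If $A\in\Sigma_c$, $A'\in\Sigma_{c+2}$ and $|v|\le k-2$, then $A'Av\in\mathcal N$. Indeed, (R1) gives
$$\sum_{A'\in\Sigma_{c+2}}L\big((A'Av)^*A'Av\big)=|\Sigma_{c+2}|\,\langle AF^{c+2}A\rangle_v=0,$$
so every term vanishes and Cauchy–Schwarz applies.

Now put $u=A_{r+1}\cdots A_{l+2}$, $v=A_{l-1}\cdots A_1$ and $h=\{A_{l+1},A_l\}-\{A'_{l+1},A'_l\}$. Then
$$A_{r+1}(w-w')=uhv-uA_lA_{l+1}v+uA'_lA'_{l+1}v .$$
All terms have degree $r+1\le k$. The first lies in $\mathcal N$ by (a) and (b). The word $u$ ends with $A_{l+2}$, so the other two lie in $\mathcal N$ by (a) and (c). Pairing with $w$ and with $w'$ gives
$$L(w^*A_{r+1}w)=L(w^*A_{r+1}w')=L(w'^*A_{r+1}w)=L(w'^*A_{r+1}w').\qquad∎$$

A *numeral* of length $r\ge1$ is a word
$$w=S^r_{i_r}\cdots S^2_{i_2}E^1_{i_1},\qquad\text{with value}\quad\nu(w)=\sum_{l=1}^ri_l\,q^{r-l}.$$
Let $o_r$ be the numeral with all digits $0$, and $w_r$ the one with all digits $q$. Thus $w_r$ is the only numeral of length $r$ with the maximal value $T_r$. We use two moves.

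- A *carry* replaces $(i_l,i_{l+1})=(j,q)$ by $(j+1,0)$, where $j<q$. It preserves the value.
- An *increment* replaces $i_r=j<q$ by $j+1$. It raises the value by one.

**Lemma 3.4.** Some sequence of carries and increments leads from $o_r$ to $w_r$.

*Proof.* If $w\ne w_r$, take the largest $l$ with $i_l<q$. If $l<r$, a carry at $l$ makes $i_{l+1}=0$. After $r-l$ carries an increment is possible. Repeat until the value is $T_r$. ∎

Let $r\le k-1$ and $A\in\Sigma_{r+1}$. By Lemma 3.3, a carry does not change $\langle A\rangle_w$. The same lemma, applied $r-1$ times with the second relation in (R2), gives
$$\langle A\rangle_{o_r}=\langle E_0^rAE_0^r\rangle_{v_r},\qquad v_r:=E_0^{r-1}\cdots E_0^1,\quad v_1:=1.\tag{3.2}$$

Define
$$\gamma_\mu=\varepsilon^{2^{-\mu}}\quad(\mu\ge0),\qquad\Phi_k(\varepsilon)=-2^{2-k}-\sum_{r=2}^k2^{2-r}\,\varepsilon^{2^{-T_r}} .$$

**Lemma 3.5.** If $\langle B_0^r\rangle_{o_r}\le\varepsilon$ for $1\le r\le k-1$, then $L(f)\ge\Phi_k(\varepsilon)$.

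*Proof.* Fix $r\le k-1$. We claim that each numeral $w$ in the sequence of Lemma 3.4 satisfies
$$\langle B_i^r\rangle_w\le\gamma_{q\nu(w)+i}\qquad(0\le i\le q).$$
By Cauchy–Schwarz, (3.1) and (R4),
$$\langle B_{j+1}^r\rangle_w^2\le\langle(B_{j+1}^r)^2\rangle_w=\langle B_j^r\rangle_w .$$
So the case $i=0$ implies the others. That case holds for $o_r$ by assumption, and is preserved by carries. If $w'$ is the increment of $w$, the second relation in (R4) gives $\langle B_0^r\rangle_{w'}\le\langle B_q^r\rangle_w\le\gamma_{q\nu(w')}$. This proves the claim.

In particular $b_r:=\langle B_q^r\rangle_{w_r}\le\gamma_{T_{r+1}}$. Put $x_r=\langle R^r\rangle_{w_r}$. By (R5) and (3.1), $2x_r=x_{r+1}+b_{r+1}$ for $r\le k-2$, and $x_{k-1}\le1$. Hence
$$-L(f)=x_1+b_1=2^{2-k}x_{k-1}+\sum_{r=1}^{k-1}2^{1-r}b_r\le-\Phi_k(\varepsilon).\qquad∎$$

### 3.3 The exact values

**Theorem 3.6.** For all $k\ge2$ and $\varepsilon\in[0,1]$, the order-$k$ relaxation of $\mathcal P_\varepsilon$ has value $\tau_k=\Phi_k(\varepsilon)$.

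*Proof.* By (3.2), (R6) and (3.1), Lemma 3.5 applies, so $\tau_k\ge\Phi_k(\varepsilon)$. For the converse we build matrices that satisfy the relations on all vectors visible at order $k$.

*The matrices.* Let $\mathcal H$ have the orthonormal basis $e_\nu^c$, where $0\le\nu\le T_k$ and $c\in\mathbb Z/4$. The vectors with a given $c$ span *layer* $c$. Those with $\nu\le T_r$ span a subspace $\mathcal H_r$. Write $[d_\nu]^c$ for the diagonal matrix that multiplies $e_\nu^c$ by $d_\nu$ and vanishes on the other layers.

Let $S_i^c$ swap $e_\nu^{c-1}$ and $e^c_{q\nu+i}$ whenever $q\nu+i\le T_k$. Let $E_i^c$ swap $e_0^{c-1}$ and $e_i^c$. Both vanish on all other basis vectors, so their squares are diagonal projections. Put
$$B_i^c=[\gamma_{q\nu+i}]^c,\qquad R^c=[\omega_\nu]^c,$$
and define $F^c$ by (R1). Here, with $\nu'=q\nu+q$, the numbers $\omega_\nu$ are defined by downward recursion:
$$\omega_\nu=2-\gamma_{\nu'}\quad(T_{k-1}<\nu\le T_k),\qquad\omega_\nu=\tfrac12(\omega_{\nu'}+\gamma_{\nu''})\quad(\nu\le T_{k-1}).\tag{3.3}$$
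If $\nu\le T_{k-1}<\nu'$, then $\omega_\nu=1$. By induction, every $\omega_\nu$ with $\nu\le T_{k-1}$ is a convex combination of $1$ and some $\gamma_\mu$, with weights independent of $\varepsilon$.

*The relations.* Letters in $\Sigma_c$ are supported on layers $c-1$ and $c$, and $F^{c+2}$ is supported on the other two. This gives (R1).

Both $S_q^{c+1}Y_j^c$ and $S_0^{c+1}Y_{j+1}^c$ vanish off layer $c-1$. Both send $e_\nu^{c-1}$ to $e^{c+1}_{q(q\nu+j+1)}$, except that both give zero if this index exceeds $T_k$, or if $Y=E$ and $\nu\neq0$. Likewise $S_0^{c+1}E_0^c=E_0^{c+1}E_0^c$. Adding transposes gives (R2), and (R3) is clear.

For the other relations we use the following rule.

> $(*)$ The matrix $Y_i^c[d_\nu]^cY_i^c$ is diagonal and supported on layer $c-1$. Its entry at $e_\nu^{c-1}$ is $d_{q\nu+i}$ if $Y_i^ce_\nu^{c-1}\ne0$, and is zero otherwise.

Together with $\gamma_{\mu+1}^2=\gamma_\mu$, this gives (R4) and (R6). By (3.3), it gives (R5) on $\mathcal H_{k-1}$. Each inequality $p\succeq0$ in the list evaluates to a diagonal matrix $p$.

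*The remaining letters.* Define the letters $U,U'$ by their constraints. Let the slack letter of $p\succeq0$ be the square root of the positive part of $p$. Then every $h\in\mathfrak h$ vanishes on $\mathcal H_{k-1}$. Every letter has norm at most $4$, so $\|X_i\|\le4/n$ and $g\succeq0$.

*The moments.* Put $y_w=\langle e_0^0,we_0^0\rangle$. Then $\mathbf D_k(\mathbf y)\succeq0$. Every letter is diagonal, a digit letter, or the anticommutator of a digit letter with a diagonal matrix. It therefore maps $\mathcal H_r$ into $\mathcal H_{r+1}$ for $r<k$. So $ve_0^0\in\mathcal H_{k-1}$ whenever $|v|\le k-1$, and $\mathbf y\in\mathcal F_k$.

Finally, $L_{\mathbf y}(f)=-\omega_{T_1}-\gamma_{T_2}$ by $(*)$. Unrolling (3.3) until $\omega_{T_{k-1}}=1$ gives $L_{\mathbf y}(f)=\Phi_k(\varepsilon)$. ∎

Setting all primary letters to zero gives a scalar feasible point with $f=0$. Hence $\mathcal P_0$ has $\lambda_{\min}=0$, and its relaxations $\tau_k=-2^{2-k}$ converge geometrically. The formula also limits exact computation.

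**Corollary 3.7.** The problem $\mathcal P_{1/2}$ has rational data, and its value $\tau_k$ has algebraic degree $2^{T_k}$ over $\mathbb Q$.

*Proof.* By Eisenstein's criterion, $x=2^{-2^{-T_k}}$ has degree $2^{T_k}$. Its conjugates are the numbers $\zeta x$ with $\zeta^{2^{T_k}}=1$. We have $-\tau_k=p(x)$, where $p$ has nonnegative rational coefficients and a nonzero linear term. Comparing real parts shows that $p(\zeta x)=p(x)$ only for $\zeta=1$. Hence $\mathbb Q(\tau_k)=\mathbb Q(x)$. ∎

### 3.4 The worst-case rate of CGAL

We use Sturm's error bound [17, §3]. Let $\mathcal V$ be an affine space of symmetric matrices of size $N'$ that contains a nonzero psd matrix, and let $\mathcal V_+$ be its psd part. The *singularity degree* $d$ of $\mathcal V$ is the least number of facial reduction steps needed to reach the smallest face containing $\mathcal V_+$. Then $d\le N'-1$, and on bounded sets of psd matrices
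$$\operatorname{dist}(\mathbf Z,\mathcal V_+)=O\big(\operatorname{dist}(\mathbf Z,\mathcal V)^{2^{-d}}\big).\tag{3.4}$$

**Theorem 3.8.** Let $k\ge2$. The implied constants below may depend on the problem, the order, the formulation and the solver parameters, but not on $t$.

1. For every unreduced formulation of order $k$ of $\mathcal P_0$, CGAL satisfies
$$\tau_k-\langle\mathbf C,\mathbf Z_{t+1}\rangle\ge|\tau_k|\,t^{-2^{-T_k}}-O(t^{-1/2}).$$
Moreover, $\mathbf D_k(\mathcal L_k)$ has singularity degree at least $T_k$.
2. For every formulation of order $k$ of every ball QCQP, CGAL satisfies
$$|\tau_k-\langle\mathbf C,\mathbf Z_{t+1}\rangle|=O\big(t^{-2^{-N-1}}\big).$$

*Proof.* (1) Let $\mathbf y(\varepsilon)$ be the moments built in Theorem 3.6. Their entries lie in $[-1,1]$, and
$$L_{\mathbf y(\varepsilon)}(f)\le\tau_k-|\tau_k|\,\varepsilon^{2^{-T_k}},$$
where $\tau_k$ refers to $\mathcal P_0$. The constraints of $\mathcal P_\varepsilon$ and $\mathcal P_0$ differ only by the constant $\varepsilon$. So $\mathbf y(\varepsilon)$ violates the linear equations of $\mathcal P_0$ by at most $\varepsilon$, and lies within $O(\varepsilon)$ of some $\bar{\mathbf y}\in\mathcal L_k$. Its distance from $\mathcal F_k$ is $\Omega(\varepsilon^{2^{-T_k}})$, so (3.4) forces $d\ge T_k$.

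Lemma 2.2, applied to $\bar{\mathbf y}$, gives
$$\phi(\mathbf u)\le\tau_k-|\tau_k|\,\varepsilon^{2^{-T_k}}+O\big(\varepsilon(1+\|\mathbf u\|)\big).$$
Take $\varepsilon=1/t$ and apply Lemma 2.3.

(2) Since $\phi\le\tau_k$ and $\langle\mathbf C,\mathbf Z_t\rangle$ is bounded, Lemma 2.3 gives $\|\mathbf r_{t+1}\|=O(t^{-1/4})$. Now apply (3.4) with $d\le N-1$. ∎

Since $T_k\ge(n/120)^k$ and $N\le2n^k$, the two exponents agree up to replacing $n$ by a constant multiple.

*Remark 3.9 (trace minimization).* Replace the first rule in (3.3) by $\omega_\nu=0$. The matrices then satisfy all constraints of $\mathcal P_\varepsilon$ on the whole of $\mathcal H$. Consider the objective $-w_{k-1}^*B_q^{k-1}w_{k-1}$, of degree $2k-1$. For $\varepsilon=0$, its order-$k$ trace relaxation has value $0$, by the proof of Lemma 3.5. At the modified matrices its normalized trace is at most $-\varepsilon^{2^{-T_k}}/(4T_k+4)$. Adding the cyclic equations to $\mathcal L_k$, the proof of Theorem 3.8(1) gives the error $\Omega(t^{-2^{-T_k}})$ for this trace relaxation too.

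## 4 CTP with facial reduction

If $\mathfrak h\ne\emptyset$ and $k\ge3$, then $L_{\mathbf y}(h^2)=0$ on $\mathcal L_k$ for each $h\in\mathfrak h$, so the relaxation is not strictly feasible. The standard remedy is facial reduction [3]. It makes the dual optimum attained, and CGAL then converges at rate $O(t^{-1/2})$ [19, Fact 3.1]. We show that the constant in this rate can be triply exponential in $k$.

### 4.1 Strictly feasible formulations

Facial reduction preserves CTP and keeps the data small.

**Proposition 4.1.** Every ball QCQP has a formulation of order $k$ with a positive definite feasible point and
$$a=k+1,\qquad\|\mathbf P\|\le\sqrt k,\qquad\|\mathcal A\|\le1,\qquad\|\mathbf C\|\le\textstyle\sum_w|f_w|.$$

*Proof.* Take $\mathbf y$ in the relative interior of $\mathcal F_k$. Let the columns of $\mathbf Q$ be an orthonormal basis of the range of $\mathbf P_k\mathbf D_k(\mathbf y)\mathbf P_k$. This range contains the corresponding range for every point of $\mathcal F_k$, and hence for every point of $\operatorname{aff}\mathcal F_k$. With $\mathbf P=\mathbf P_k\mathbf Q$, the matrices $\mathbf Z(\cdot)$ and $\mathbf D_k(\cdot)$ are therefore psd at the same points of $\operatorname{aff}\mathcal F_k$. Also, $\mathbf Z(\cdot)$ has trace $k+1$ there, and $\mathbf Z(\mathbf y)\succ0$.

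Describe $\mathbf Z(\operatorname{aff}\mathcal F_k)$ by orthonormal equations. Write the objective as $\langle\mathbf C_0,\mathbf D_k(\cdot)\rangle$ with $\|\mathbf C_0\|\le\sum_w|f_w|$, and take $\mathbf C=\mathbf Q^*\mathbf P_k^{-1}\mathbf C_0\mathbf P_k^{-1}\mathbf Q$. ∎

### 4.2 A problem with thin relaxations

We replace the parameter $\varepsilon$ by a letter $\Gamma$. A homogeneous version of Khachiyan's chain, driven by the same counter, will bound its moments by
$$\varepsilon_k:=2^{-2^{T_k}} .$$
The bound is positive, so facial reduction cannot remove this direction.

**Definition 4.2.** Add the primary letters $\Gamma^c$, $H^c$, $K_i^c$ $(0\le i\le q)$ and $J_j^c$ $(0\le j<q)$. Add $K_0^{c-1}$ and $\Gamma^{c-1}$ to $\Sigma_c$. Keep (R1)–(R5) and the objective, and replace (R6) by the following relations.

- **(R6′)** $E_0^cB_0^cE_0^c\preceq E_0^c\Gamma^cE_0^c$ and $E_0^cK_0^cE_0^c=2E_0^c\Gamma^cE_0^c$.
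- **(R7)** $S_i^c\Gamma^cS_i^c=\Gamma^{c-1}$ and $E_{j+1}^c\Gamma^cE_{j+1}^c=E_j^c\Gamma^cE_j^c$.
- **(R8)** $\Gamma^c=(H^c)^2$, $\ 2K_j^c=\{H^c,J_j^c\}$ and $K_{j+1}^c=(J_j^c)^2$.
- **(R9)** $Y_{j+1}^cK_0^cY_{j+1}^c=Y_j^cK_q^cY_j^c$ and $K_q^c\preceq1$.

The ball QCQP $\mathcal P^\star$ is obtained by the three steps of Definition 3.1.

This problem has $n=132q+144$ variables, $O(q)$ equalities and rational coefficients. It does not depend on $k$.

**Theorem 4.3.** For every $k\ge2$, the order-$k$ relaxation of $\mathcal P^\star$ has value $\tau_k=\Phi_k(\varepsilon_k)$. In particular $6\le2^k|\tau_k|\le6.01$, and $\lambda_{\min}=0$.

*Proof.* Let $\mathbf y\in\mathcal F_k$ and $\theta=\langle\Gamma^1\rangle_{E_0^1}$. By (R7), $\langle\Gamma^r\rangle_w=\theta$ for every numeral $w$ of length $r\le k-1$. By (3.2) and (R6′),
$$\langle B_0^r\rangle_{o_r}\le\theta,\qquad\langle K_0^r\rangle_{o_r}=2\theta .$$

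We claim that $\theta\le\varepsilon_k$. Assume $\theta>0$ and take $r=k-1$. For a numeral $w$ of length $r$, (R8) and Cauchy–Schwarz give
$$\langle K_j^r\rangle_w^2=L(w^*H^rJ_j^rw)^2\le\theta\,\langle K_{j+1}^r\rangle_w .$$
Carries preserve $\langle K_0^r\rangle_w$. If $w'$ is the increment of $w$, then $\langle K_0^r\rangle_{w'}=\langle K_q^r\rangle_w$ by (R9). Along the sequence of Lemma 3.4, induction therefore gives
$$\langle K_i^r\rangle_w\ge\theta\,2^{2^{q\nu(w)+i}}\qquad(0\le i\le q).$$
For $w=w_r$ and $i=q$, the left side is at most $1$, by (R9) and (3.1). This proves the claim, and Lemma 3.5 gives $\tau_k\ge\Phi_k(\varepsilon_k)$.

For the converse, take the matrices of Theorem 3.6 with any $\varepsilon\in(0,1)$. Put $\chi_\mu=\min\{1,\varepsilon_k2^{2^\mu}\}$ and
$$\Gamma^c=[\varepsilon_k]^c,\qquad H^c=(\Gamma^c)^{1/2},\qquad K_i^c=[\chi_{q\nu+i}]^c,\qquad J_j^c=(K_{j+1}^c)^{1/2}.$$
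Redefine $F^c$ by (R1). The new members of $\Sigma_c$ are supported on layer $c-1$, so (R1) still holds.

We have $\chi_0=2\varepsilon_k$, and $\chi_\mu^2=\varepsilon_k\chi_{\mu+1}$ for $\mu<T_k$. With $(*)$, this shows that (R7)–(R9) and the equality in (R6′) hold on $\mathcal H_{k-1}$. In the inequality in (R6′), the right side minus the left side is
$$(\varepsilon_k-\varepsilon)\,\Pi^c,\tag{4.1}$$
where $\Pi^c$ is the projection onto $e_0^{c-1}$.

The new primary letters are diagonal contractions. So for $\varepsilon\le\varepsilon_k$, the rest of the proof of Theorem 3.6 applies unchanged. It gives a point of $\mathcal F_k$ of value $\Phi_k(\varepsilon)$, and we take $\varepsilon=\varepsilon_k$.

Finally,
$$2^k|\tau_k|=6+4\sum_{r=2}^{k-1}2^{k-r}\,2^{-2^{T_k-T_r}} .$$
This is at most $6.01$ because $T_k-T_r\ge4(k-r)$. So $\tau_k\to0$, and setting all primary letters to zero shows that $\lambda_{\min}=0$. ∎

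### 4.3 A lower bound for every formulation

To apply Lemma 2.2 to an arbitrary formulation, we need an almost feasible point inside $\operatorname{aff}\mathcal F_k$. Analytic continuation provides one without our having to determine this affine hull.

**Lemma 4.4.** For $\mathcal P^\star$ and $k\ge2$, there is $\bar{\mathbf y}\in\operatorname{aff}\mathcal F_k$ with
$$\mathbf D_k(\bar{\mathbf y})\succeq-N^2\sqrt{\varepsilon_k}\,\mathbf I,\qquad L_{\bar{\mathbf y}}(f)\le\tau_k-\tfrac34\,2^{-k}.$$

*Proof.* Take the matrices from the proof of Theorem 4.3, with $\varepsilon\in(0,1)$. Set the four slack letters of (R6′) equal to $s\Pi^c$, where $s\in[-1,1]$, and define all other letters as before. Let $\mathbf y(\varepsilon,s)$ be the resulting moments. These matrices always lie in the ball, so
$$\mathbf D_k(\mathbf y(\varepsilon,s))\succeq0,\qquad|y_w(\varepsilon,s)|\le1,\qquad L_{\mathbf y(\varepsilon,s)}(f)=\Phi_k(\varepsilon).$$
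By (4.1), $\mathbf y(\varepsilon,s)\in\mathcal F_k$ when $s^2=\varepsilon_k-\varepsilon$. If $m(w)$ counts the occurrences of these four slack letters in $w$, then $y_w(\varepsilon,s)=s^{m(w)}y_w(\varepsilon,1)$.

We check that $y_w(\varepsilon,1)$ is real analytic on $(0,1)$. Only the square roots defining the other slack letters need attention. They are applied to the positive parts of entries of three kinds: constants, numbers $\gamma_\mu$, and numbers $1-\omega_\nu$. By (3.3) and the observation after it, each such entry is positive on all of $(0,1)$, negative on all of $(0,1)$, or identically zero. In each case the square root of its positive part is analytic.

Define the analytic curve
$$\bar y_w(\varepsilon)=\begin{cases}(\varepsilon_k-\varepsilon)^{m(w)/2}\,y_w(\varepsilon,1)&\text{if $m(w)$ is even},\\0&\text{if $m(w)$ is odd}.\end{cases}$$
For $0<\varepsilon\le\varepsilon_k$, it is the average of the two points $\mathbf y(\varepsilon,\pm\sqrt{\varepsilon_k-\varepsilon})$, so it lies in $\mathcal F_k$. An affine function that vanishes on $\mathcal F_k$ thus vanishes on an arc of the curve, and hence on the whole curve. So $\bar{\mathbf y}(\varepsilon)\in\operatorname{aff}\mathcal F_k$ for all $\varepsilon\in(0,1)$.

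Take $\varepsilon=\sqrt{\varepsilon_k}$. Then $|\bar y_w(\varepsilon)-y_w(\varepsilon,0)|\le\varepsilon$ for all $w$. The entries of $\mathbf D_k(\bar{\mathbf y}(\varepsilon))$ therefore differ from those of a psd matrix by at most $(n+1)\varepsilon\le N\varepsilon$. This gives the first inequality.

Since $f$ contains no slack letter, $L_{\bar{\mathbf y}(\varepsilon)}(f)=\Phi_k(\varepsilon)$. Every term of $\Phi_k$ is nonincreasing, and the term $r=k$ gives
$$\Phi_k(\varepsilon_k)-\Phi_k(\sqrt{\varepsilon_k})\ge2^{2-k}\big(2^{-1/2}-2^{-1}\big)>\tfrac34\,2^{-k}.\qquad∎$$

We can now prove the main result. By Theorem 4.3, the error $2^{-k-1}$ in it exceeds $0.08\,|\tau_k|$.

**Theorem 4.5.** Let $k\ge2$, and take any constant trace formulation of order $k$ of $\mathcal P^\star$.

1. Every multiplier $\mathbf z$ with $\phi(\mathbf z)\ge\tau_k-2^{-k-1}$ satisfies
$$\|\mathbf P\|^2\operatorname{Tr}\mathbf G(\mathbf z)\ge N^{-3}\,2^{2^{T_k-1}} .$$
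2. The iterates of CGAL satisfy
$$\langle\mathbf C,\mathbf Z_{t+1}\rangle\le\tau_k-2^{-k-1}\qquad\text{whenever}\qquad\kappa^{28}\le t\le\kappa^{-28}\,2^{2^{T_k}} .$$

*Proof.* Lemmas 2.2 and 4.4 give, for all $\mathbf z$,
$$\phi(\mathbf z)\le\tau_k-\tfrac34\,2^{-k}+N^2\sqrt{\varepsilon_k}\,\|\mathbf P\|^2\operatorname{Tr}\mathbf G(\mathbf z).\tag{4.2}$$
Since $N\ge n^k\ge2^{k+3}$, this proves (1).

If $\|\mathbf u\|\le\kappa^5\sqrt t$, then $\operatorname{Tr}\mathbf G(\mathbf u)\le2N\|\mathbf C+\mathcal A^*\mathbf u\|\le\kappa^9\sqrt t$. By (4.2) and Lemma 2.3,
$$\langle\mathbf C,\mathbf Z_{t+1}\rangle\le\tau_k-\tfrac34\,2^{-k}+\kappa^{13}\sqrt{t\,\varepsilon_k}+\kappa^{11}/\sqrt t .$$
In the stated range of $t$, each of the last two terms is at most $1/\kappa\le2^{-k-3}$. This proves (2). ∎

For fixed $q$, the range in (2) extends to $2^{(1-o(1))2^{T_k}}$ as $k\to\infty$, provided that $\log\kappa$ is bounded by a polynomial in $N$. For example, $\sum_w|f_w|\le4n^2\le N^2$. So the strictly feasible formulation of Proposition 4.1, run with $\beta_0=1$ and $z_{\max}\le N^2$, has $\kappa\le N^2$.

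*Remark 4.6 (the factor $\|\mathbf P\|$ is needed).* Start from Proposition 4.1, and let $\mathbf Z^\circ$ maximize $\log\det$ on the feasible set. This is the analytic center used in [6]. Optimality gives $\langle(\mathbf Z^\circ)^{-1},\mathbf Z\rangle=N'$ for all feasible $\mathbf Z$. So $\mathbf P(\mathbf Z^\circ)^{-1/2}$ defines a constant trace formulation in which $\mathbf I$ is feasible. In that formulation an optimal multiplier has $\operatorname{Tr}\mathbf G(\mathbf z)=\langle\mathbf C,\mathbf I\rangle-\tau_k$, which is bounded independently of $k$. Changes of basis with small dual solutions therefore exist. Theorem 4.5(1) says that for $\mathcal P^\star$ all of them have triply exponential norm.

*Remark 4.7 (exact certificates).* An order-$k$ sum of Hermitian squares certificate for $f\succeq\xi$ has a Gram matrix $\mathbf G\succeq0$ with $L_{\mathbf y}(f)-\xi=\langle\mathbf G,\mathbf D_k(\mathbf y)\rangle$ on $\mathcal L_k$. For $\mathcal P^\star$ and $\xi\ge\tau_k-2^{-k-1}$, Lemma 4.4 gives $\operatorname{Tr}\mathbf G\ge N^{-3}2^{2^{T_k-1}}$. If $\mathbf G$ is rational, one of its entries has a numerator of at least $2^{T_k-1}-4\log_2N$ bits. This limits the numeric-symbolic scheme proposed at the end of [9].

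## 5 Numerical illustration

Table 1 shows the size of the effect for $q=2$, where $\mathcal P_\varepsilon$ has 240 variables. Its entries come from Theorem 3.6, and no solver was run. Passing from $\mathcal P_0$ to $\mathcal P_\varepsilon$ changes $\tau_k$ by a relative amount of at least $\varepsilon^{2^{-T_k}}$. Keeping this change within 1% requires $\varepsilon\le10^{-D}$, where $D=2^{T_k+1}$.

**Table 1.** Sensitivity of the relaxations of $\mathcal P_0$ for $q=2$.

| $k$ | constant trace | $T_k$ | $\tau_k$ | relative change at $\varepsilon=10^{-16}$ | digits $D$ |
|---|---|---|---|---|---|
| 2 | 3 | 6 | $-1$ | $>56\%$ | $128$ |
| 3 | 4 | 14 | $-1/2$ | $>99\%$ | $32768$ |
| 4 | 5 | 30 | $-1/4$ | $>99\%$ | $>2\cdot10^{9}$ |
| 5 | 6 | 62 | $-1/8$ | $>99\%$ | $>9\cdot10^{18}$ |

## 6 Conclusion

A ball constraint bounds the primal variable of an nc relaxation by $k+1$, but it allows the dual variable to be triply exponential in $k$. This happens for one fixed quadratic problem whose hierarchy converges geometrically, and it persists after exact facial reduction. So no change of basis of moderate size can give the CGAL-based method of [9] a worst-case polynomial guarantee on ball QCQPs. Such a guarantee needs further assumptions on the constraints.

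We leave two questions open. Our problems have equality constraints, and we do not know whether a fixed NCPOP can behave in the same way when all its original relaxations are strictly feasible. We also do not know whether a counter can be built from the commuting projections of a Bell scenario and linear constraints on their correlations.
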